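# On the Error of the Fisher Information Approximation: A Short Proof of the Zou–Roos Bound

Claude

*Autonomous unpublished manuscript*

**Abstract** We consider the Fisher information approximation (FIA) of the normalized maximum likelihood (NML) for models with $d$ free parameters over $l$ variables with a common finite alphabet $\mathcal X$. Zou and Roos gave a lower bound on its largest error over all sample sizes. We prove their result in full with a single chain of inequalities. Subtracting the errors at two sample sizes cancels the Fisher information integral, and what remains is bounded by counting data sets. No case analysis on the integral and no optimization are needed. The proof also shows that the bound is positive exactly when $d\ge 6\,l\ln|\mathcal X|$, and that it increases strictly with $d$ in this range. The original sufficient condition has the constant $2(e+1)\approx 7.44$ in place of $6$.

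**Keywords** Model Selection, Fisher Information Approximation, NML, Bayesian Networks, Approximation Error.

## §1 Introduction

The normalized maximum likelihood (NML) of Shtarkov [6] measures the complexity of a model by summing its maximized likelihood over all data sets of a given size. For model classes such as Bayesian networks, this sum is difficult to evaluate. A common substitute is the Fisher information approximation (FIA), which Rissanen [3] showed to be asymptotically exact under regularity conditions. Its complexity penalty is $\frac d2\log n$ plus a constant, where $d$ is the number of parameters and $n$ is the sample size.[^1]

With small samples, the substitute can be poor. Navarro [2] observed that FIA can rank a submodel as more complex than a model containing it, and Heck *et al.* [1] computed the sample size beyond which such reversals stop. Small-sample failures were also found by Roos and Zou [5] for Markov sources and by Zou and Roos [7] for Bayesian networks. The latter paper proves a general lower bound on the error for finite alphabets [7, Proposition 2.1]. Its proof, the only one we know of, splits into two cases according to the size of the Fisher information integral and maximizes an auxiliary function in one of them.

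In this paper, we first recall the two criteria and then give a shorter proof of all three parts of that proposition. The ingredients come from earlier work. The counting bound on the NML normalizer is due to Roos [4], and the two sample sizes we use appear in [7], one in each case. We also use the standard fact that a constant cannot approximate two numbers to within less than half their distance. Our contribution is to combine these so that the Fisher information integral cancels before anything is estimated. The bound then appears as a product, from which its sign and monotonicity can be read off. We end with a numerical example and a slight sharpening for i.i.d. models.

[^1]: Throughout, $\log$ has base 2 and $\ln$ has base $e$.

## §2 The Approximation and Its Error

In this section, we define the error of FIA and prove the lower bound. The proof uses nothing beyond the definitions.

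### 2.1 The Fisher Information Approximation

Let $\mathcal M$ be a model with $d\ge1$ free parameters $\theta\in\Theta$, over $l\ge1$ variables that take values in a finite alphabet $\mathcal X$ with $|\mathcal X|\ge2$. For each $n\ge1$, every $\theta$ gives a probability distribution $p(x^n;\theta)$ on the $|\mathcal X|^{ln}$ data sets $x^n$ of size $n$. We write $\hat p(x^n)=\sup_\theta p(x^n;\theta)$ for the maximized likelihood.

With $I(\theta)$ denoting the Fisher information matrix of one observation, the Fisher information integral is $\mathrm{FII}(\mathcal M)=\int_\Theta\sqrt{\det I(\theta)}\,d\theta$, and

$$\mathrm{FIA}(x^n;\mathcal M)=\log\hat p(x^n)-\frac d2\log\frac n{2\pi}-\log\mathrm{FII}(\mathcal M).\tag{1}$$

We assume throughout that this formula is defined, that is, $0<\mathrm{FII}(\mathcal M)<\infty$.

### 2.2 The Normalized Maximum Likelihood

The NML distribution is

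$$\mathrm{NML}(x^n;\mathcal M)=\frac{\hat p(x^n)}{C_n},\qquad C_n=\sum_{x^n}\hat p(x^n).\tag{2}$$

On any data set with $\hat p(x^n)>0$, the error of FIA is therefore

$$\Delta_n=\mathrm{FIA}(x^n;\mathcal M)-\log\mathrm{NML}(x^n;\mathcal M)=\log C_n-\frac d2\log\frac n{2\pi}-\log\mathrm{FII}(\mathcal M),\tag{3}$$

which depends on the data only through $n$.

### 2.3 A Short Proof of the Lower Bound

Let $N$ be the largest sample size for which there are at most $e^{d/2}$ data sets, and define $\eta$ in terms of it:

$$N=\left\lfloor\frac{d}{2l\ln|\mathcal X|}\right\rfloor,\qquad\eta=\frac d4\log\frac Ne.\tag{4}$$

Since $\ln|\mathcal X|=\ln2\,\log|\mathcal X|$ and $\log e=1/\ln2$, this is exactly the bound of [7], where it is written as

$$\eta=\frac d4\log\left\lfloor\frac d{2l\ln2\,\log|\mathcal X|}\right\rfloor-\frac d{4\ln2}.$$

When $N=0$, we read $\eta$ as $-\infty$, and the bound holds vacuously.

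**Proposition 2.1** (Zou and Roos [7], with a smaller constant in parts (b) and (c))

*For models as in Sec. 2.1, the following statements hold.*

*a) We have*

$$\max_n\,\bigl|\mathrm{FIA}(x^n;\mathcal M)-\log\mathrm{NML}(x^n;\mathcal M)\bigr|\ge\eta.$$

*More precisely, if $N\ge1$, then $|\Delta_1|\ge\eta$ or $|\Delta_N|\ge\eta$.*

*b) We have $\eta>0$ if and only if $d\ge6\,l\ln|\mathcal X|$. In that case, the error is non-zero at some sample size.*

*c) If two models on the same variables have $d_i>d_j\ge6\,l\ln|\mathcal X|$ parameters, then their bounds satisfy $\eta_i>\eta_j$.*

In [7], parts (b) and (c) assume more than $2(e+1)\,l\ln|\mathcal X|$ parameters. As $2(e+1)>6$, the original statements are included.

**Proof** For part (a), let $N\ge1$. The sum $C_N$ has at most $e^{d/2}$ terms, each at most one, while $C_1\ge\sum_{x^1}p(x^1;\theta)=1$ for any $\theta$. Hence $C_N/C_1\le e^{d/2}$, and Eq. (3) gives

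$$|\Delta_1|+|\Delta_N|\;\ge\;\Delta_1-\Delta_N\;=\;\frac d2\log N-\log\frac{C_N}{C_1}\;\ge\;\frac d2\log\frac Ne\;=\;2\eta.\tag{5}$$

So one of the two terms on the left is at least $\eta$.

For part (b), $\eta>0$ means that the integer $N$ exceeds $e$. This is equivalent to $N\ge3$, and thus to $d\ge6\,l\ln|\mathcal X|$.

For part (c), both factors of $\eta=\frac d4\cdot\log\frac Ne$ are positive in this range. The first is strictly increasing in $d$ and the second is non-decreasing, so the product is strictly increasing. ■

For comparison, the proof in [7] tests $\log\mathrm{FII}(\mathcal M)$ against the threshold $\frac d2\log2\pi-\eta$. Above the threshold, it differentiates a lower bound on the error with respect to $n$, rounds the critical point and substitutes it back. Below the threshold, it makes a separate estimate at $n=1$. Eq. (5) replaces the threshold, both cases and the maximization. Parts (b) and (c) are argued only briefly in [7], from an expression for $\eta$ as a difference of two growing terms. In the product form (4), there are no competing terms to compare.

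## §3 Beyond the Original Bound

This section records two further uses of Eq. (5). Neither is needed for Proposition 2.1.

### 3.1 Other Constant Terms

Eq. (5) is unchanged if $\log\mathrm{FII}(\mathcal M)$ is replaced by any real number that does not depend on $n$. The bound therefore applies to every penalty of the form $\frac d2\log n+c$, including that of BIC. This generality is also implicit in [7].

As an example, take the Bayesian network in [7, Table 1] with $l=20$, $|\mathcal X|=4$ and maximum indegree six. It has $d=176127$ parameters, so $N=3176$. Between the sample sizes $1$ and $N$, any such penalty rises by about $1{,}024{,}000$ bits, whereas $\log C_n$ rises by at most $\frac d2\log e\approx127{,}000$ bits. Whatever the constant $c$, the error at one of the two ends is at least half the difference, which exceeds $448{,}000$ bits.

### 3.2 Removing the Rounding for I.I.D. Models

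If the observations are independent and identically distributed (i.i.d.) under every $\theta$, as they are for Bayesian networks, the same argument reaches one sample size further.

**Proposition 3.1**

*For an i.i.d. model as in Sec. 2.1, with $N\ge0$ given by Eq. (4),*

$$\max\{|\Delta_1|,|\Delta_{N+1}|\}\;\ge\;\frac d4\log\frac{N+1}e\;>\;\frac d4\log\frac d{2e\,l\ln|\mathcal X|}.$$

**Proof** A data set is never more probable than its first observation $x^1$, so $\hat p(x^{N+1})\le\hat p(x^1)$. Each $x^1$ has $|\mathcal X|^{lN}\le e^{d/2}$ continuations to a data set of size $N+1$. Summing gives $C_{N+1}/C_1\le e^{d/2}$. The calculation in Eq. (5), with $N+1$ in place of $N$, now gives the first inequality. The second holds because $N+1>d/(2l\ln|\mathcal X|)$. ■

## §4 Conclusions

For finite-alphabet models, the lower bound of Zou and Roos follows from comparing two increments. From sample size $1$ to sample size $N\ge1$, the FIA penalty grows by $\frac d2\log N$ and the NML penalty grows by at most $\frac d2\log e$. Half the difference is $\eta$, which is positive and strictly increasing in $d$ as soon as $N\ge3$.

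Because the argument cancels the Fisher information integral, it does not say which of the two sample sizes carries the large error. Deciding that requires information about the integral for the model at hand.
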